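# The Worst-Case Order of Primal-Dual Affine Scaling for Convex Programs with Hölder Continuous Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast primal-dual affine scaling can converge on linearly constrained convex programs whose solutions need not be unique. We assume strict feasibility, strict complementarity and quadratic growth, and that the objective is convex with a $\gamma$-Hölder Hessian on an open set containing the feasible region. For $1/3<\gamma<1$, the best order that a deterministic step size rule can guarantee with $O(k)$ evaluations in $k$ iterations is exactly $4\gamma/(1+\gamma)$. This is less than the order $1+\gamma$ available when the solution is unique. For $\gamma<1/3$, every deterministic rule converges at best linearly in the number of evaluations on some problem with four variables. The lower bounds also hold with arbitrary centering, if step sizes are at most one and the iterates stay in a wide neighborhood of the central path. For $\gamma=1$, affine scaling can reduce the gap $\mu$ quadratically up to a factor $(\log\log(1/\mu))^{1+\epsilon}$ for any $\epsilon>0$, but on a strongly convex quartic no step sizes attain $\epsilon=0$.

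## 1 Introduction

Fast local convergence of primal-dual interior point methods does not require a unique solution. For monotone linear complementarity problems with a strictly complementary solution, Ye and Anstreicher [15] proved quadratic convergence of a predictor-corrector method. In the same setting, Monteiro and Wright [9] and Potra [12] obtained orders up to two and equal to two, respectively, with the affine scaling directions of [6]. Superlinear results for nonlinear problems include those of Monteiro and Wright [7], Monteiro and Zhou [10], Ralph and Wright [13] and Tseng [14]. A known obstruction is the failure of strict complementarity [8]. Here we exhibit a different one.

We consider the convex program
$$\min_x f(x),\qquad Ax=b,\qquad x\ge0, \tag{1}$$
where $x\in\mathbb R^n$ and $A$ has full row rank. A triple $(x,y,s)$ is *feasible* if $Ax=b$, $s=\nabla f(x)-A^Ty$ and $x,s\ge0$. It is *strictly feasible* if also $x,s>0$. Its duality gap is $\mu=x^Ts$. The Newton direction with centering target $\sigma\ge0$ solves
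$$S\Delta x+X\Delta s=-XSe+\sigma e,\qquad A\Delta x=0,\qquad \Delta s=\nabla^2f(x)\Delta x-A^T\Delta y. \tag{2}$$
Affine scaling is the case $\sigma=0$. As in [7], a step of size $\alpha$ leads to
$$x(\alpha)=x+\alpha\Delta x,\qquad y(\alpha)=y+\alpha\Delta y,\qquad s(\alpha)=\nabla f(x(\alpha))-A^Ty(\alpha). \tag{3}$$

For Lipschitz Hessians, Monteiro and Wright [7] show that affine scaling attains every q-order below 2, under assumptions that allow multiple solutions. They close by stating, without proof, that orders up to $1+\gamma$ are attainable when the Hessian is $\gamma$-Hölder continuous. We find the limits of both statements for problems with strict complementarity and quadratic growth. Section 2 compares these hypotheses with theirs.

The governing exponent is
$$p_\gamma=\frac{4\gamma}{1+\gamma},$$
which is less than $1+\gamma$ for $\gamma<1$ and exceeds 1 only for $\gamma>1/3$. Our main result, Theorem 6.2, is a lower bound. Let $\gamma<1$, and let $p\in[1,2)$ exceed $p_\gamma$. For every deterministic step size rule there is a problem with four variables on which
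$$\mu_k\ge\exp(-Cm_kp^k),$$
where $m_k$ counts the evaluations of $(f,\nabla f,\nabla^2f)$ made so far. The rule may evaluate wherever it likes. For $\gamma<1/3$ we can take $p=1$, which rules out superlinear convergence in the number of evaluations. The same bound holds for centered methods that use steps $\alpha\le1$ and stay in a wide neighborhood.

Theorem 4.1 gives a matching, globally convergent algorithm of q-order at least $p_\gamma$ for $\gamma>1/3$. For $\gamma=1$, Theorem 4.2 shows that affine scaling can miss quadratic convergence whatever the step sizes.

The loss of order has a simple source. At distance $\mu$ from the solution set, the Hessian can couple tangential and normal directions with strength $\theta=\mu^{2\gamma/(1+\gamma)}$. The matrix $X^{-1}S$ supplies tangential curvature only of order $\mu$. The Newton step then slides a distance $\theta$ along the solution set and misses it by $\theta^2=\mu^{p_\gamma}$. Convexity prevents this from happening at most points, so the difficulty is to make it happen wherever a given method looks.

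The closest work on Hölder Hessians that we know is that of Lee and Wright [4]. Under a Lipschitz error bound, their regularized proximal Newton method is superlinear for every $\gamma>0$ when the regularization is suitably large. With regularization proportional to the residual, which is comparable to what (2) provides, their Theorem 2.3 gives order $\gamma(1+\gamma)$ when this exceeds 1. Our lower bound uses a resisting oracle in the sense of Nemirovski and Yudin [11]. Second-order lower bounds concerning global complexity appear in [1, 2].

Section 2 lists the assumptions, Section 3 estimates the affine scaling step, and Section 4 gives the algorithm. The hard objectives are constructed in Section 5 and used in Section 6.

We write $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$ and $e=(1,\dots,1)^T$. The solution set of (1) is $\mathcal X_0$, the projection onto it is $P$, and the optimal value is $f^*$. The letters $c$ and $C$ denote positive constants that may change between occurrences, and $a\asymp a'$ means $ca'\le a\le Ca'$. For $\beta\in(0,1)$ and initial gap $\mu_0$, the wide neighborhood is
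$$\mathcal N(\beta)=\{(x,y,s)\text{ strictly feasible}\mid \mu\le\mu_0,\ x_is_i\ge\beta\mu/n\text{ for all }i\}.$$
The q-order of a sequence $\mu_k\to0$ is $\liminf\log\mu_{k+1}/\log\mu_k$. It is at most the r-order, $\liminf|\log\mu_k|^{1/k}$.

## 2 Assumptions

**Assumption 1 (Convexity.)** *The function $f$ is convex and twice continuously differentiable on an open convex set $\Omega$ containing $\{x\mid Ax=b,\ x\ge0\}$.*

**Assumption 2 (Hölder continuity.)** *The Hessian is locally Hölder continuous on $\Omega$ with exponent $\gamma\in(0,1]$.*

**Assumption 3 (Starting point.)** *A strictly feasible triple $(x^0,y^0,s^0)$ is available.*

**Assumption 4 (Strict complementarity.)** *Some feasible $(x^*,y^*,s^*)$ with zero gap has $x_B^*>0$ and $s_N^*>0$, where $(B,N)$ partitions the indices.*

**Assumption 5 (Quadratic growth.)** *We have $f(x)-f^*\ge c\|x-P(x)\|^2$ for all $x$ near $\mathcal X_0$ that satisfy the constraints of (1).*

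In [7], convexity is required only on the feasible set. In place of quadratic growth, that paper assumes
$$\|\nabla f(P(x))-\nabla f(x)-\nabla^2f(x)(P(x)-x)\|=O(\mu^2). \tag{4}$$
It verifies (4) for quadratic objectives and, using $\gamma=1$, for weak sharp minima and nondegenerate solutions. Quadratic growth holds in all three cases.

For $\gamma<1$, the natural right-hand side in (4) is $O(\mu^{1+\gamma})$, since no more can be expected even at a nondegenerate solution. Lemma 2.1(b) shows that our problems satisfy this version of (4). Our lower bound therefore shows that the closing statement of [7] fails for deterministic rules under this version. It says nothing about the narrower class in which the exponent 2 is retained.

Assumptions 1–5 are in force through Theorem 4.1. We use two standard facts.

First, monotonicity of $\nabla f$ implies that the feasible triples with $\mu\le\mu_0$ form a compact set, on which $x_N,s_B=O(\mu)$ [7, Lemmas 2.2 and 3.2]. Thus on $\mathcal N(\beta)$, componentwise,
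$$x_N,\ s_B\asymp\mu,\qquad x_B,\ s_N\asymp1. \tag{5}$$

Second, $\nabla f$ is constant on $\mathcal X_0$ [5], with value $\bar g=A^Ty^*+s^*$.

Let $\mathcal T$ be the span of $\mathcal X_0-\mathcal X_0$, and define orthogonal decompositions
$$\mathcal Z=\{h\mid Ah=0,\ h_N=0\}=\mathcal T\oplus\mathcal V,\qquad \ker A=\mathcal Z\oplus\mathcal W.$$
Then $\bar g\perp\mathcal Z$, and $\nabla^2f(\bar x)$ annihilates $\mathcal T$ at every solution $\bar x$.

**Lemma 2.1** *(a) Every solution $\bar x$ with $\bar x_B>0$ lies in the relative interior of $\mathcal X_0$, and $\nabla^2f(\bar x)$ is positive definite on $\mathcal V$.*

*(b) Feasible triples with small gap satisfy $\|x-P(x)\|=O(\mu)$.*

*Proof.* (a) Let $h\in\mathcal Z$ be a unit vector in the normal cone of $\mathcal X_0$ at $\bar x$. For small $t>0$, the point $\bar x+th$ satisfies the constraints and is at distance $t$ from $\mathcal X_0$. Since $\bar g^Th=0$, Assumption 5 gives $h^T\nabla^2f(\bar x)h>0$. This applies to every unit vector in $\mathcal V$. At a relative boundary point it would also apply to some $h\in\mathcal T$, which is impossible.

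(b) By Hoffman's error bound for linear systems [3], there is $\tilde x\ge0$ with $A\tilde x=b$, $\tilde x_N=0$ and $\|x-\tilde x\|=O(\mu)$. Since $f(x)-f^*\le\mu$, compactness shows that $\tilde x$ is near $\mathcal X_0$. With $h=\tilde x-P(\tilde x)\in\mathcal Z$,
$$c\|h\|^2\le\nabla f(\tilde x)^Th=s_B^Th_B+O(\mu)\|h\|=O(\mu)\|h\|.\qquad\blacksquare$$

## 3 Technical results

In this section $(x,y,s)\in\mathcal N(\beta)$ has a small gap, $\bar x=P(x)$, $Q=\nabla^2f(x)$ and $\sigma=0$. By (5) and Lemma 2.1, $\bar x$ ranges over a compact subset of the relative interior of $\mathcal X_0$. Hence there is a fixed $\rho>0$ such that $\bar x+h\in\mathcal X_0$ whenever $h\in\mathcal T$ and $\|h\|\le\rho$.

The exponent $p_\gamma$ comes from combining convexity with an interpolation argument of Landau–Kolmogorov type.

**Lemma 3.1** *For unit vectors $h\in\mathcal T$, we have $h^T\nabla f(x)=O(\mu^2)$ and $\|Qh\|=O(\mu^{p_\gamma/2})$.*

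*Proof.* The function $\tilde f(x')=f(x')-f^*-\bar g^T(x'-\bar x)$ is convex and nonnegative, and it vanishes on $\mathcal X_0$ together with its gradient. If $\|x'-x\|\le\mu$, then $x'\pm\rho h$ lie within $O(\mu)$ of $\mathcal X_0$. Therefore
$$\pm\rho\,h^T\nabla f(x')\le\tilde f(x'\pm\rho h)=O(\mu^2).$$
Apply this at $x$ and at $x+rw$, where $\|w\|=1$ and $r=\mu^{2/(1+\gamma)}\le\mu$. Taylor's formula gives $r|w^TQh|=O(\mu^2+r^{1+\gamma})=O(\mu^2)$, which is the second estimate. ∎

We treat two cases together:
$$\gamma>1/3\ \text{ and }\ p=p_\gamma,\qquad\text{or}\qquad\mathcal T=\{0\}\ \text{ and }\ p=1+\gamma. \tag{6}$$
In both, $1<p\le1+\gamma$. Put $\theta=\mu^{p/2}\ge\mu$.

**Lemma 3.2** *Under (6), the components of $d=x+\Delta x-\bar x$ in $\mathcal T$, $\mathcal V$ and $\mathcal W$ are $O(\theta)$, $O(\mu^p)$ and $O(\mu^2)$, respectively.*

*Proof.* Let $H=Q+X^{-1}S$. For a unit vector $h\in\ker A$, (2) gives $h^TH\Delta x=-h^Ts$, so
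$$h^THd=h^TQ(x-\bar x)-h_B^Ts_B+O(\mu^2).$$
This is always $O(\mu)$. If $h\in\mathcal Z$, then $h_B^Ts_B=h^T(\nabla f(x)-\bar g)$, so it is $O(\mu^{1+\gamma})$. If $h\in\mathcal T$, it is $O(\theta\mu)$ by Lemma 3.1.

By (5) and Lemma 2.1, the diagonal blocks of $H$ on $\mathcal T,\mathcal V,\mathcal W$ are bounded below by $c\mu$, $c$ and $c/\mu$. The off-diagonal blocks involving $\mathcal T$ are $O(\theta)$, and the remaining one is $O(1)$. The norms $t,v,w$ of the three components therefore satisfy
$$\mu t\le C\theta(\mu+v+w),\qquad v\le C(\mu^{1+\gamma}+\theta t+w),\qquad w\le C\mu(\mu+\theta t+v).$$
The last two inequalities give $v+w\le C(\mu^{1+\gamma}+\theta t)$. Since $\theta^2/\mu\to0$, the first then gives $t=O(\theta)$. The other two bounds follow. ∎

**Theorem 3.3** *Under (6), for $\alpha\in[0,1)$ and all $i$,*
$$x_i(\alpha)s_i(\alpha)=(1-\alpha)x_is_i\left[1+O\!\left(\theta^\gamma+\frac{\mu^{p-1}}{1-\alpha}\right)\right].$$
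*The new point is strictly feasible when the argument of $O(\cdot)$ is sufficiently small.*

*Proof.* Let $d_{\mathcal T}$ be the component of $d$ in $\mathcal T$. The point $\hat x=\bar x+\alpha d_{\mathcal T}$ is a solution within $O(\theta)$ of $x$, and $x(\alpha)=\hat x+(1-\alpha)(x-\bar x)+O(\mu^p)$. Expansion at $\hat x$ yields
$$\nabla f(x(\alpha))=\bar g+(1-\alpha)Q(x-\bar x)+O\big((1-\alpha)\mu\theta^\gamma+\mu^p\big).$$
Lemmas 3.1 and 3.2 give $Qd=O(\mu^p)$, so
$$\nabla f(x)+\alpha Q\Delta x=\bar g+(1-\alpha)Q(x-\bar x)+O(\mu^p).$$
Consequently $s(\alpha)=s+\alpha\Delta s+O((1-\alpha)\mu\theta^\gamma+\mu^p)$.

For $i\in B$, we have $\Delta x_i=O(\theta)$ and $s_i+\Delta s_i=-s_i\Delta x_i/x_i=O(\mu^p)$. For $i\in N$, we have $x_i+\Delta x_i=d_i=O(\mu^2)$ and $\Delta s_i=-s_id_i/x_i=O(\mu)$. Both assertions now follow from (5). ∎

## 4 A globally convergent algorithm of optimal order

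The algorithm widens its neighborhood slowly as the gap falls, a device also used in [15]. Let $\Lambda(\mu)=\log\log(16\mu_0/\mu)$, which exceeds 1 for $\mu\le\mu_0$.

**Algorithm AS**

**initially:** choose $p$ as in (6) and $\epsilon>0$; set $\eta=\min_ix_i^0s_i^0/(2\mu_0)$;

**for** $k=0,1,\dots$

- Solve (2) at $(x^k,y^k,s^k)$ with $\sigma=0$;
- Set $\alpha=\max\{\frac12,\ 1-\frac12\mu_k^{p-1}\Lambda(\mu_k)^{1+\epsilon}\}$;
- Halve $\alpha$ until the point (3) is strictly feasible, has gap $\mu(\alpha)\le(1-\alpha/2)\mu_k$, and satisfies
$$\min_i\frac{x_i(\alpha)s_i(\alpha)}{\mu(\alpha)}\ge\eta\big(1+\Lambda(\mu(\alpha))^{-\epsilon/2}\big); \tag{7}$$
- Take this point as $(x^{k+1},y^{k+1},s^{k+1})$;

**end for**

**Theorem 4.1** *Suppose that Assumptions 1–5 and (6) hold. Then $\mu_k\to0$ in Algorithm AS. For all large $k$, the first trial step is accepted and*
$$\mu_{k+1}\le\mu_k^p\,\big(\log\log(1/\mu_k)\big)^{1+\epsilon}.$$

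*Proof.* All iterates, including the first, satisfy (7) and so lie in $\mathcal N(n\eta)$.

Suppose that the gaps stay bounded away from zero. The iterates then lie in a compact set of strictly feasible triples, on which $x_i(\alpha)s_i(\alpha)=(1-\alpha)x_is_i+o(\alpha)$ uniformly. The left side of (7) changes by $o(\alpha)$, while the right side falls by at least $c\alpha$. The accepted steps are thus bounded below, which forces $\mu_k\to0$. This contradiction proves convergence.

Now let $\mu_k$ be small and put $\Lambda=\Lambda(\mu_k)$. By Theorem 3.3, the first trial point is strictly feasible with gap $(\frac12+o(1))\mu_k^p\Lambda^{1+\epsilon}$, and the left side of (7) changes by $O(\Lambda^{-1-\epsilon})$. The value of $\Lambda$ increases by $\log p+o(1)$, so the right side falls by at least $c\Lambda^{-1-\epsilon/2}$. The trial is therefore accepted. ∎

For $\gamma=1$, the exponent $1+\epsilon$ cannot be lowered to 1, even with full knowledge of $f$. Take $n=2$ with no equality constraints. Write $u=x_1-1$, $z=x_2$, $R^2=u^2+z^2$, and
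$$f=z+\tfrac12R^2-uR^2+4R^4. \tag{8}$$
The Hessian is at least $(1-7R+16R^2)I\succeq\frac{15}{64}I$. The solution $x^*=(1,0)$, $s^*=(0,1)$ is nondegenerate.

**Theorem 4.2** *For (8), no sequence of strictly feasible affine scaling iterates with positive step sizes and $\mu_k\to0$ satisfies $\mu_{k+1}=O(\mu_k^2\log\log(1/\mu_k))$.*

*Proof.* We have $s_1=u-3u^2-z^2+16uR^2$ and $s_2=1+z(1-2u+16R^2)$. Strong convexity gives $x^k\to x^*$. At strictly feasible points near $x^*$, we have $\mu\asymp R$, and (2) gives
$$\Delta u,\ \Delta s_1=-u+O(R^2),\qquad\Delta z,\ \Delta s_2=-z(1+O(R)).$$
In particular, feasible steps have $\alpha\le2$. The two components of $s(\alpha)-s-\alpha\Delta s$ are $-\alpha^2(3u^2+z^2+O(R^3))$ and $O(\alpha^2zR)$. The products $w_i=x_is_i$ therefore become
$$w_1^+=(1-\alpha)w_1-\alpha^2\big(2u^2+z^2+O(R^3)\big),\qquad w_2^+=(1-\alpha)w_2+\alpha^2z^2(1+O(R)).$$
Hence $\alpha<1$ and $w_1^+/w_2^+\le w_1/w_2-c\alpha^2\mu^2/\mu^+$. The ratio stays positive, so $\sum_k\alpha_k^2\mu_k^2/\mu_{k+1}<\infty$.

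Suppose that the stated rate holds. Since $\mu_{k+1}=(1-\alpha_k)\mu_k+O(\mu_k^2)$, we get $\alpha_k\to1$, and so $\sum_k\mu_k^2/\mu_{k+1}<\infty$. Then $\mu_{k+1}\ge\mu_k^2$ eventually, which gives $\log\log(1/\mu_k)=O(k)$. The terms of the series are thus at least $c/k$, a contradiction. ∎

## 5 A family of hard objectives

We now construct a convex function in response to an arbitrary sequence of evaluation points. A sequence of functions $V_m$ is *adapted* to points $t_1,t_2,\dots$ if $V_m$ is determined by the data at the first $m$ points and $V_m-V_{m-1}$ vanishes near $t_1,\dots,t_{m-1}$.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac18,\frac18]$ and vanishes outside $(-\frac14,\frac14)$. Fix also $\epsilon\in(0,1)$, unrelated to that of Section 4, and put
$$w(d)=d(1+d)^{\epsilon-2}\qquad(d\ge0).$$
This function is Lipschitz and satisfies $w(d)\le\min(1,d)$ and $\int_0^dw\le Cdw(d)$. Moreover, $w(d)\asymp w(d')$ when $d\asymp d'$.

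The first lemma removes curvature at the given points while retaining a definite amount nearby.

**Lemma 5.1** *Let $T\ge1$ and $d_m(t)=\min\{T,|t-t_1|,\dots,|t-t_m|\}$. There is an adapted sequence of $C^2$ functions $U_m$, vanishing where $d_m=T$, such that*
$$C^{-m}w(d_m)\le U_m''+w(T)\le C^mw(d_m),$$
$$|U_m|\le C^mT^{1+\epsilon},\qquad|U_m'|\le C^mT^\epsilon,\qquad\operatorname{Lip}(U_m'')\le C^m.$$
*The constant depends only on $\epsilon$.*

*Proof.* Start with $U_0=0$. Suppose that $\omega=U_{m-1}''+w(T)$ lies between $w(d_{m-1})/M$ and $Mw(d_{m-1})$ and has Lipschitz constant at most $M$, where $M\ge1$. We obtain the same bounds at stage $m$ with $CM$ in place of $M$. Put $d=d_{m-1}(t_m)$. If $d=0$, make no change. Otherwise let $\chi_d(t)=\chi((t-t_m)/d)$.

Let $\psi_\pm$ be rescaled copies of $\chi$ with integral 1, centered at $t_m\pm3d/8$ and supported within $d/8$ of their centers. For $\varphi\ge0$ supported within $d/4$ of $t_m$, let $\varphi^*$ be the linear combination of $\psi_\pm$ with the same integral and first moment as $\varphi$. Both coefficients lie in $[0,\int\varphi]$. Define
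$$\varphi_1=\chi_d\,\omega,\qquad\varphi_2=\frac{c_0}{M}\chi_d\,w(|t-t_m|),\qquad\tilde\omega=\omega-\varphi_1+\varphi_1^*+\varphi_2-\varphi_2^*.$$

On $I=[t_m-d/2,t_m+d/2]$ we have $d_{m-1}\asymp d$ and $d_m=|t-t_m|$. Thus $\varphi_1^*\le CMw(d)$ and $\varphi_2^*\le Cc_0w(d)/M$. For a small constant $c_0$, it follows that on $I$
$$\tfrac12(1-\chi_d)\omega+\varphi_2\le\tilde\omega\le(1-\chi_d)\omega+\varphi_1^*+\varphi_2.$$
Since $d_m\asymp d$ wherever $\chi_d<1$ in $I$, this gives the required two-sided bound on $I$. Outside $I$, the bound follows from $\tilde\omega=\omega$ and $d_{m-1}/3\le d_m\le d_{m-1}$. The inequality $w(d)\le d$ gives $\operatorname{Lip}(\tilde\omega)\le CM$.

The integral and first moment of $\tilde\omega-\omega$ vanish. It is therefore the second derivative of a function supported in $I$, which we add to $U_{m-1}$. That function is $O(Md^2w(d))$ and its derivative is $O(Mdw(d))$. The remaining bounds follow from $dw(d)\le2T^\epsilon$. ∎

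The second lemma makes a function affine near the given points.

**Lemma 5.2** *Let $G_0$ be smooth and bounded, with bounded derivatives up to order four. With each $t_m$, let an affine function $L_m$ be given that satisfies $|L_m(t_m)|\le1$ and $|L_m'|\le1$. There is an adapted sequence of smooth functions $G_m$ such that, for $m\ge1$:*

*(a) $|G_m^{(i)}|\le C^m$ for $0\le i\le4$, where $C$ depends only on $G_0$;*

*(b) near each $t_i$ with $i\le m$, $G_m$ equals some $L_l$ with $|t_l-t_i|<\frac14$;*

*(c) $G_m(t)$ is a convex combination of $G_0(t)$ and the values $L_l(t)$ with $l\le m$ and $|t-t_l|<\frac14$.*

*Proof.* Put $\rho_m=16^{-m-1}$ and $d=\rho_{m-1}/2$. If $t_m$ is within $d$ of an earlier point, make no change. Otherwise set $G_m=(1-\chi_d)G_{m-1}+\chi_dL_m$, with $\chi_d$ as above. This gives (c) and adaptedness.

By induction, $G_m$ equals a single $L_l$ on $[t_i-\rho_m,t_i+\rho_m]$, where $|t_l-t_i|\le\rho_0+\dots+\rho_{i-1}$. This gives (b). By the product rule, $1+\max_{i\le4}\rho_m^i\sup|G_m^{(i)}|$ grows by at most a constant factor per stage, which gives (a). ∎

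From now on $(\xi,v)\in\mathbb R\times\mathbb R^2$ and $R=\|v\|$. Functions of $(\xi,R)$ are also regarded as functions of $(\xi,v)$, and the subscripts $\xi$ and $R$ denote partial derivatives. The third lemma supplies the curvature that Lemma 5.1 will rearrange.

Given points $t_1,t_2,\dots$, put
$$\varrho_m=\sqrt{(\xi-t_m)^2+R^2},\qquad \delta_m=\min\{1,|t_m-t_1|,\dots,|t_m-t_{m-1}|\}.$$
Let $W_m=\varrho_m^{1+\epsilon}\chi(\varrho_m/\delta_m)$, or $W_m=0$ if $\delta_m=0$. Then $W_m$ vanishes near each plane $\xi=t_i$ with $i<m$, and it vanishes where $\varrho_m\ge1$. Also,
$$\|\nabla^iW_m\|\le C\varrho_m^{1+\epsilon-i}\qquad(0\le i\le3). \tag{9}$$
In particular, the functions $R^2W_m$ are $C^2$, with uniformly bounded and uniformly Lipschitz Hessians.

**Lemma 5.3** *For all sufficiently small $\kappa>0$, the function $W=\sum_m\kappa^mW_m$ satisfies $\frac1{256}+W_{\xi\xi}\ge0$ for $R>0$. If in addition $|\xi-t_i|\le R$ for some $i\le m$, then*
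$$\tfrac1{256}+W_{\xi\xi}\ge c\kappa^mR^{\epsilon-1}.$$

*Proof.* Let $q_m=\min\{1,\varrho_1,\dots,\varrho_m\}$ and $\Sigma_m=\frac1{256}+\sum_{i\le m}\kappa^i(W_i)_{\xi\xi}$. We show by induction that
$$\Sigma_m\ge\frac{\epsilon}{256}\kappa^mq_m^{\epsilon-1}.$$
The cases $m=0$ and $\delta_m=0$ are immediate. In general $|q_{m-1}-\delta_m|\le\varrho_m$.

Where $\varrho_m\le\delta_m/8$, we have $q_m=\varrho_m$ and $(W_m)_{\xi\xi}\ge\epsilon\varrho_m^{\epsilon-1}$, which suffices. Elsewhere $q_{m-1}\le9q_m$, so (9) gives
$$\Sigma_m\ge\Big(\frac{\epsilon}{9\cdot256}-C\kappa\Big)\kappa^{m-1}q_m^{\epsilon-1}.$$
This suffices for small $\kappa$.

The first assertion follows in the limit. For the second, $q_m\le2R$, and the terms after the $m$th contribute at most $C\kappa^{m+1}R^{\epsilon-1}$ in absolute value. ∎

**Theorem 5.4** *Let $\gamma\in(0,1)$, and let $p\in[1,2)$ satisfy $p>p_\gamma$. To every nonempty finite or infinite sequence of points $(\xi_m,v_m)$ in the slab $|\xi|<2$, one can assign a function $F(\xi,R)$ on the slab with the following properties. All constants depend only on $\gamma$ and $p$.*

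*(a) The value, gradient and Hessian of $F$ at the $m$th point equal those of the function assigned to the first $m$ points.*

*(b) $F$ is convex and $C^2$ in $(\xi,v)$, with a locally $\gamma$-Hölder Hessian and $\nabla_v^2F\succeq I/16$. Both $F$ and $\nabla F$ vanish at $v=0$.*

*(c) The function $g=F_R/R$ lies in $[\frac1{16},C]$. For small $R>0$, we have $F_\xi=O(R^2)$ and $g-F_{RR}\asymp R^\gamma$. If $\xi_1=0$, then $g=1+O(R^\gamma)$ at the first point.*

*(d) If $0<\|v_m\|\le c^m$, then at the $m$th point*
$$|F_{\xi R}|\ge cR^{p/2},\qquad F_{\xi\xi}\le CR,\qquad\xi F_{\xi R}\le CR. \tag{10}$$

*Proof.* Put $a=p/2\in[\frac12,1)$. Since $p>p_\gamma$, we can choose $a'$ with
$$2-a<a'<a/\gamma.$$
Let $\delta=\frac12\min\{1,a+a'-2\}$. We choose, in order, $\epsilon$ small, $\kappa$ small, an integer $j_1$ large, and an integer $j_0>j_1$ large.

*Construction.* At level $j$, write
$$\zeta=\zeta_j=2^{-j},\qquad\theta=\zeta^a,\qquad r=\zeta^{a'},\qquad T=\zeta/r.$$
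This level uses only the points with index at most $\ell_j=\lfloor j/j_1\rfloor$. Choose $j_1$ so that $\kappa^{-\ell_j}$ and the factors $C^{\ell_j}$ in the following applications of Lemmas 5.1 and 5.2 are at most $\zeta^{-\epsilon}$. With $R_m=\|v_m\|$, we form four functions.

- $U$ comes from Lemma 5.1 with the points $\xi_m/r$.
- $G$ comes from Lemma 5.2 with the same points and $G_0=0$. Here $L_m$ vanishes at $\xi_m/r$ and has slope $-1$ if $\xi_m>0$ and slope $1$ otherwise.
- $\phi$ comes from Lemma 5.2 with the points $R_m/r$, with $G_0=0$ and $L_m(t)=t-R_m/r$.
- $H_j$ comes from Lemma 5.2 with the points $R_m/\zeta$. Here $G_0$ is a fixed smooth function rising from 0 on $(-\infty,\frac54]$ to 1 on $[\frac74,\infty)$. We take $L_m\equiv0$ if $R_m/\zeta\le\frac32$ and $L_m\equiv1$ otherwise.

By Lemma 5.2(c), the function $\pi_j(R)=H_j(R/\zeta_j)-H_{j-1}(R/\zeta_{j-1})$ takes values in $[0,1]$ and is supported in $(\zeta,4\zeta)$. Evaluating $U,G$ at $\xi/r$ and $\phi$ at $R/r$, define
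$$\Psi_j=\pi_j\,\theta r^2\left[\zeta^{-4\epsilon}U+G\phi+16\,\theta\,(G\phi')^2\right].$$
The middle term produces the mixed derivative in (10). The other two preserve convexity. With $W$ built from the points $\xi_m$, set
$$F=\tfrac12R^2\Big(1+\frac{\xi^2}{64}\Big)-\kappa\chi(R)R^{2+\gamma}+R^2W+\sum_{j\ge j_0}\Psi_j. \tag{11}$$
Every point lies in the supports of at most two of the $\Psi_j$.

*Regularity.* Write $Y\preceq Z$ for $|Y|\le C\zeta^{-C'\epsilon}Z$, where $C'$ is independent of $\epsilon$. The lemmas give $\pi_j^{(i)}\preceq\zeta^{-i}$ and $U\preceq T$. They also give the bound $\preceq1$ for $U'$, $U''$, $\operatorname{Lip}(U'')$, and the derivatives of $G$ and $\phi$ of orders zero to four. Since $r\le\zeta\asymp R$ on the support, the product rule yields
$$\Psi_j\preceq\theta r\zeta,\qquad\|\nabla\Psi_j\|\preceq\theta r,\qquad\|\nabla^2\Psi_j\|\preceq\theta,\qquad\operatorname{Lip}(\nabla^2\Psi_j)\preceq\theta/r.$$
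The $\gamma$-Hölder seminorm of $\nabla^2\Psi_j$ is thus $\preceq\theta r^{-\gamma}=\zeta^{a-a'\gamma}$. For small $\epsilon$, these seminorms are bounded, and
$$\nabla\Psi_j=O(\zeta^2),\qquad\nabla^2\Psi_j=o(\zeta^\gamma). \tag{12}$$
The series in (11) therefore converge in $C^2$, the Hessian of $F$ is locally $\gamma$-Hölder, and $F$ and $\nabla F$ vanish at $v=0$.

Appending a point to the sequence changes no summand near an earlier point, by adaptedness. Together with convergence in $C^2$, this proves (a).

*Convexity.* By continuity it suffices to consider $R>0$. In a direction $(h_0,h)\in\mathbb R\times\mathbb R^2$, the Hessian form of the first term in (11) is at least
$$\tfrac1{64}R^2h_0^2-\tfrac18R|h_0|\|h\|+\|h\|^2\ge\tfrac1{128}R^2h_0^2+\tfrac12\|h\|^2.$$
By (9), the next two terms contribute at least $R^2W_{\xi\xi}h_0^2-C\kappa(R|h_0|\|h\|+\|h\|^2)$. For small $\kappa$, the first three terms together contribute at least
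$$R^2\big(\tfrac1{256}+W_{\xi\xi}\big)h_0^2+\tfrac14\|h\|^2. \tag{13}$$
By Lemma 5.3, the coefficient of $h_0^2$ is nonnegative. On the support of $\Psi_j$ it is at least $c\zeta^{1+2\epsilon}$, because there $\xi$ is within $rT=\zeta\le R$ of some $\xi_m$ with $m\le\ell_j$.

Next,
$$(\Psi_j)_{\xi\xi}=\pi_j\theta\left[\zeta^{-4\epsilon}U''+G''(\phi+32\theta G\phi'^2)\right]+32\pi_j(\theta G'\phi')^2.$$
Let $d$ be the truncated distance of Lemma 5.1, so that $U''\ge\zeta^\epsilon w(d)-w(T)$. The function $G''$ vanishes where $d=0$ and where $d\ge\frac14$, and $|G'''|\le\zeta^{-\epsilon}$. Hence $|G''|\le4\zeta^{-\epsilon}w(d)$. For large $j$, the term containing $G''$ is at most $\zeta^{-3\epsilon}w(d)$ in absolute value, so
$$(\Psi_j)_{\xi\xi}\ge32(\pi_j\theta G'\phi')^2-\theta\zeta^{-4\epsilon}w(T).$$
The subtracted quantity is $\preceq\theta r/\zeta\le\zeta^{1+2\delta}$. Since $a\ge\frac12$, we also have
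$$(\Psi_j)_{\xi R}-\pi_j\theta G'\phi'\preceq\theta r/\zeta+\theta^2\le2\zeta.$$
For small $\epsilon$, these estimates give $(\Psi_j)_{\xi\xi}\ge16(\Psi_j)_{\xi R}^2-C\zeta^{1+\delta}$. Completing the square and using (12), the Hessian form of $\Psi_j$ is at least
$$-C\zeta^{1+\delta}h_0^2-\big(\tfrac1{16}+o(1)\big)\|h\|^2.$$
Take $2\epsilon<\delta$ and $j_0$ large. Adding at most two such terms to (13) leaves at least $\|h\|^2/16$. This proves (b).

*Pointwise estimates.* The lower bound on $g$ follows from (b). Its upper bound and the estimate of $F_\xi$ follow from (9) and (12). For small $R$, the four terms of (11) contribute
$$0,\qquad\kappa\gamma(2+\gamma)R^\gamma,\qquad-3RW_R-R^2W_{RR}=O(R),\qquad o(R^\gamma)$$
to $g-F_{RR}$. By (a), we may compute $g$ at the first point from the one-point sequence, for which $W=\kappa W_1$. This gives the last assertion of (c).

Finally, suppose that $0<R_m\le2^{-(j_0+j_1)m}$. Then $R_m\in[\zeta_j,2\zeta_j]$ for some $j\ge j_0$ with $m\le\ell_j$. Near $R_m/\zeta_j$, the function $H_j$ is identically 0 or 1. Thus one of $\pi_j,\pi_{j+1}$ is identically 1 near $R_m$, and all other cutoffs vanish there.

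At the $m$th point, the functions of the active level satisfy
$$U''\le0,\qquad G'=\pm1,\qquad\phi'=1,\qquad G''=\phi''=0.$$
The choice of slopes and Lemma 5.2(b) also give $\xi_mG'\le r$. Hence $F_{\xi R}=\theta G'+O(R)$ and $F_{\xi\xi}\le32\theta^2+O(R)$, which imply (10). ∎

## 6 The lower bound

**Definition 1** A *deterministic method* is given $A$, $b$, $\Omega$, $x^0$ and $y^0$. It learns about $f$ only by evaluating $(f,\nabla f,\nabla^2f)$ at points of $\Omega$, and it generates strictly feasible iterates by (2) and (3). Its evaluation points and its parameters $\sigma_k,\alpha_k$ are arbitrary functions of the information received. Iteration $k$ begins with an evaluation at $x^k$, whose position among all evaluations is denoted by $m_k$. Thus $m_k\ge k+1$. We consider two types.

- *Affine scaling:* $\sigma_k=0$, and $\alpha_k>0$ is arbitrary.
- *Centered:* $\sigma_k\ge0$ and $\alpha_k\in(0,1]$. For some fixed $\beta\in(0,1)$, the iterates stay in $\mathcal N(\beta)$ when started there.

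Given $F$ from Theorem 5.4, set
$$\xi=\tfrac12(x_1-x_2),\qquad v=(z,u)=(x_3,x_4-1),\qquad\Omega=\{x\mid|\xi|<2\},$$
and consider
$$\min\ z+F(\xi,R),\qquad-x_1-x_2=-2,\qquad x\ge0. \tag{14}$$
The slack vector is
$$s=\big(y+\tfrac12F_\xi,\ \ y-\tfrac12F_\xi,\ \ 1+gz,\ \ gu\big),$$
so strict feasibility requires $u>0$.

The solution set is the segment $|\xi|\le1$, $v=0$. The objective is at least $R^2/32$ on the feasible set, and $x^*=(1,1,0,1)$, $s^*=(0,0,1,0)$ are strictly complementary. For small $z_0>0$, the starting point
$$x^0=(1,1,z_0,1+z_0),\qquad y^0=z_0 \tag{15}$$
is strictly feasible. Hence Assumptions 1–5 hold.

For $D\ge4$, call a strictly feasible point *$D$-balanced* if
$$|\xi|\le1-1/D,\qquad u\le Dz,\qquad z/D\le y\le Dz.$$
Put $\nu=(1-\gamma)/2$. A superscript $+$ marks the next iterate.

**Lemma 6.1** *Consider a step to a strictly feasible point from a $D$-balanced point with $z$ sufficiently small. Suppose that either*

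*(i) $\sigma=0$ and $\alpha>0$, or*

*(ii) $\sigma\ge0$, $\alpha\in(0,1]$ and $u\ge z/D$.*

*Then $z^+\ge cz^2$. If (10) holds at the current point, then $z^+\ge cz^p$. In case (i), moreover, $\alpha<1$ and*
$$z^+\le(1-\tfrac\alpha2)z,\qquad\frac{u^+}{z^+}\le\frac uz,\qquad|\xi^+-\xi|+\Big|\log\frac{y^+/z^+}{y/z}\Big|\le C\alpha z^\nu. \tag{16}$$
*The constants depend only on $\gamma$, $p$ and $D$.*

*Proof.* We have $R\asymp z\asymp s_1\asymp s_2$. Define
$$\Gamma=F_{\xi\xi}+\frac{s_1}{x_1}+\frac{s_2}{x_2}\asymp F_{\xi\xi}+R,\qquad K=\frac{F_{\xi R}^2}{\Gamma}+g-F_{RR}.$$
Convexity gives $F_{\xi R}^2\le F_{\xi\xi}F_{RR}$. With Theorem 5.4(c), this yields
$$cR^\gamma\le K\le g,\qquad\frac{|F_{\xi R}|R}{\Gamma}\le C\sqrt{KR}\le CKR^\nu. \tag{17}$$
Under (10) we also have $K\ge cR^{p-1}$.

We first solve (2). Put $\Delta R=v^T\Delta v/R$, and define $E$ by
$$RE=(F_{RR}-g)\Delta R+F_{\xi R}\Delta\xi.$$
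Then $(\Delta s_3,\Delta s_4)=g\Delta v+Ev$, and (2) gives
$$z+\Delta z=\frac{\sigma+z^2(g-E)}{1+2gz},\qquad u+\Delta u=\frac{\sigma+gu^2-u(1+u)E}{g(1+2u)}, \tag{18}$$
$$\Gamma\Delta\xi+F_{\xi R}\Delta R=-F_\xi-\frac{2\sigma\xi}{1-\xi^2}. \tag{19}$$
From (18), $\Delta R=-R+O(\sigma+R^2)-\vartheta RE$, where
$$\vartheta=\frac1{R^2}\left[\frac{z^3}{1+2gz}+\frac{u^2(1+u)}{g(1+2u)}\right].$$
Note that $0\le K\vartheta\le gR+D^2/(1+D^2)\le1-c$. Eliminating $\Delta\xi$ and $\Delta R$ from the definition of $E$, and using (17) and $F_\xi=O(R^2)$, we obtain
$$(1-K\vartheta)E=K\big(1+O(R^\nu+\sigma/R)\big)-\frac{2\sigma\xi F_{\xi R}}{(1-\xi^2)\Gamma R}. \tag{20}$$

*Case (i).* Now $E\asymp K$, and $R=O(KR^\nu)$ by (17). Equations (17)–(19) give
$$u+\Delta u=-K'u\ \text{ with }K'\asymp K,\qquad z+\Delta z=O(zKR^\nu),\qquad\Delta\xi=O(KR^\nu).$$
Since $y=(s_1+s_2)/2$, the first two complementarity equations give $y+\Delta y=O(y|\Delta\xi|)$.

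The condition $u^+=(1-\alpha-\alpha K')u>0$ forces $1-\alpha>K'/(1+K')\ge cK$. Put $\lambda=\alpha K'/(1-\alpha)\in(0,1)$. Considering $\alpha\le\frac12$ and $\alpha>\frac12$ separately shows that $\lambda\le C\alpha$. We have
$$\frac{u^+}{u}=(1-\alpha)(1-\lambda),\qquad\frac{z^+}{z},\ \frac{y^+}{y}=(1-\alpha)\big(1+O(\lambda R^\nu)\big).$$
These relations give (16) and $z^+\ge cKz$, which implies both lower bounds.

*Case (ii).* Put $\Theta=1-\alpha+\alpha(R+\sigma/R)\ge R$. Since $u\asymp R$, the condition $u^+>0$ and (18) imply $\alpha E\le C\Theta$. The first formula in (18) then gives
$$z^+\ge cz\Theta-Cz^2\Theta\ge cz\Theta\ge cz^2.$$
If (10) holds, its last inequality and (20) give $E\ge K/2-C\sigma/R$. Thus $\alpha K\le C\Theta$. Also $(1-\alpha)K\le C\Theta$, so $\Theta\ge cK$ and $z^+\ge cz^p$. ∎

**Theorem 6.2** *Let $\gamma\in(0,1)$, and let $p\in[1,2)$ satisfy $p>p_\gamma$. For every deterministic method of either type in Definition 1, there is a problem (14) satisfying Assumptions 1–5, with a starting point (15), on which all iterates satisfy*
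$$\mu_k\ \ge\ f(x^k)-f^*\ \ge\ \exp(-Cm_kp^k). \tag{21}$$
*The numbers $z_0$ and $C$ depend only on $\gamma$, $p$ and, for centered methods, $\beta$.*

*Proof.* Answer the $m$th evaluation using the function that Theorem 5.4 assigns to the first $m$ evaluation points. By part (a) of that theorem, the answers at every stage are consistent with a problem (14). Let $F$ be the function assigned to the whole sequence. Again by (a), the method reproduces this run on the fixed problem defined by $F$.

We check that Lemma 6.1 applies at every iteration if $z_0$ is small.

For affine scaling, take $D=4$. While the iterates remain balanced, (16) gives $\alpha_kz_k^\nu\le(2/\nu)(z_k^\nu-z_{k+1}^\nu)$. The total changes in $\xi$ and $\log(y/z)$ are therefore $O(z_0^\nu)$, while $u/z\le1$ and $z$ decreases. By induction, all iterates are balanced.

For a centered method, Theorem 5.4(c) shows that all four initial products equal $z_0(1+O(z_0^\gamma))$. The starting point thus lies in $\mathcal N(\beta)$. In that neighborhood, the formulas for $s_3$ and $s_4$ give $z\asymp u\asymp\mu$. One of $x_1,x_2$ lies in $[1,2]$, so its slack is of order $\mu$. Since $s_1-s_2=O(\mu^2)$, both slacks are of order $\mu$. Hence $y\asymp\mu$ and $x_1,x_2\ge c$. Case (ii) applies, with $D$ independent of $z_0$.

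Put $L_k=\log(1/z_k)$. If $R\le c^{m_k}$ at $x^k$, then Theorem 5.4(d) and Lemma 6.1 give $L_{k+1}\le pL_k+C$. Otherwise $L_k\le Cm_k$, and the lemma gives $L_{k+1}\le2L_k+C$. In either case,
$$L_{k+1}\le\max\{pL_k,\ Cm_k\}+C.$$
Since $m_k$ is increasing, induction gives $L_k\le C'(m_k+k)p^k\le2C'm_kp^k$ for a suitable $C'$. Finally, $\mu_k\ge f(x^k)-f^*\ge z_k$. ∎

**Corollary 6.3** *Consider problems satisfying Assumptions 1–5 and the methods of Definition 1.*

*(a) For $1/3<\gamma<1$, the largest q-order, and the largest r-order, that can be guaranteed with $m_k=O(k)$ is $4\gamma/(1+\gamma)$.*

*(b) For $\gamma=1/3$, no order greater than 1 can be guaranteed with $m_k=O(k)$.*

*(c) For $\gamma<1/3$, every method has a problem on which it needs $\Omega(\log(1/\varepsilon))$ evaluations to reach gap $\varepsilon$.*

*Proof.* If $m_k=O(k)$, then (21) bounds the r-order by $p$. Letting $p$ decrease to $p_\gamma$ proves (b) and the upper limit in (a). Algorithm AS attains that limit by Theorem 4.1. For (c), take $p=1$. ∎

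The bounds on q-order apply to the potential reduction algorithms of [7], with any deterministic choice of their parameters, although their line searches have no fixed length. Indeed, suppose that such a run on (14) is q-superlinear. Then $\alpha_k\to1$ by the proof of Lemma 6.1. Any earlier backtracking trial is longer by a fixed factor, so it eventually has $z<0$ and is discarded without an evaluation. Hence $m_k=O(k)$. In particular, for $\gamma<1/3$ these algorithms fail to converge q-superlinearly on some problem (14).

## 7 Conclusions and discussion

Under Assumptions 1–5, nonuniqueness of the solution leaves the order 2 available to affine scaling when the Hessian is Lipschitz continuous. For $1/3<\gamma<1$, it lowers the order that deterministic rules can guarantee from $1+\gamma$ to $4\gamma/(1+\gamma)$. Below $1/3$, it removes the guarantee of superlinear convergence. Centering within a wide neighborhood does not recover the loss.

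Several questions remain. At $\gamma=1/3$ we exclude every order above 1, but not superlinear convergence itself. For $\gamma<1/3$ we have not proved a matching linear upper bound. The problem in Theorem 6.2, unlike that in Theorem 4.2, depends on the method, so randomized step sizes might do better. Methods that alter (2) or (3) are also outside the lower bound. The results of [4] suggest adding a regularization much larger than $\mu$ to the Hessian, since this would damp the tangential motion on which our construction relies.

## References

[1] Y. Arjevani, O. Shamir, and R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, arXiv:1705.07260, 2017.

[2] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization*, arXiv:1709.07180, 2017.

[3] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, Journal of Research of the National Bureau of Standards, 49 (1952), pp. 263–265.

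[4] C.-P. Lee and S. J. Wright, *Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions*, arXiv:2602.10470, 2026.

[5] O. L. Mangasarian, *A simple characterization of solution sets of convex programs*, Operations Research Letters, 7 (1988), pp. 21–26.

[6] R. D. C. Monteiro, I. Adler, and M. G. C. Resende, *A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension*, Mathematics of Operations Research, 15 (1990), pp. 191–214.

[7] R. D. C. Monteiro and S. J. Wright, *A globally and superlinearly convergent potential reduction interior point method for convex programming*, technical report, July 1992.

[8] R. D. C. Monteiro and S. J. Wright, *Local convergence of interior-point algorithms for degenerate monotone LCP*, Computational Optimization and Applications, 3 (1994), pp. 131–155.

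[9] R. D. C. Monteiro and S. J. Wright, *Superlinear primal-dual affine scaling algorithms for LCP*, Mathematical Programming, 69 (1995), pp. 311–333.

[10] R. D. C. Monteiro and F. Zhou, *On superlinear convergence of infeasible interior-point algorithms for linearly constrained convex programs*, Computational Optimization and Applications, 8 (1997), pp. 245–262.

[11] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[12] F. A. Potra, *Primal-dual affine scaling interior point methods for linear complementarity problems*, SIAM Journal on Optimization, 19 (2008), pp. 114–143.

[13] D. Ralph and S. J. Wright, *Superlinear convergence of an interior-point method despite dependent constraints*, Mathematics of Operations Research, 25 (2000), pp. 179–194.

[14] P. Tseng, *Error bounds and superlinear convergence analysis of some Newton-type methods in optimization*, in Nonlinear Optimization and Related Topics, Kluwer, 2000.

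[15] Y. Ye and K. Anstreicher, *On quadratic and $O(\sqrt nL)$ convergence of a predictor-corrector algorithm for LCP*, Mathematical Programming, 62 (1993), pp. 537–551.
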